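# Exact Min-Max Data-Driven Predictive Control for Unknown Linear Time-Invariant Systems from Noise-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven predictive control minimizes an upper bound on the worst-case cost over all linear time-invariant systems that fit a data set. For noise-free data, under no excitation or rank condition, this paper determines the infinite-horizon min-max cost itself, over all causal controllers. With input-state-output data, this cost is the infimum of one semidefinite program in the unconstrained case, and the limit of a non-increasing sequence of such infima under input and output norm constraints. Whenever it is finite, a recursively feasible and exponentially convergent predictive controller comes arbitrarily close to it. If the plant is detectable, a finite cost is reached at a finite horizon, and the unconstrained min-max and max-min costs coincide, so revealing the model would not improve the worst case. With input-output data, the min-max problem over all consistent systems of the known order reduces exactly to the same programs. This reduction also gives a necessary and sufficient condition for unique output prediction.

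## 1 Introduction

Data-driven predictive control replaces the model of a linear time-invariant (LTI) system by recorded trajectories. The schemes in [3,6] rest on the fundamental lemma [18] and therefore ask for persistently exciting (PE) inputs. Without such inputs, many systems fit the data, and a controller has to serve all of them. The informativity framework characterizes when one static gain stabilizes all of these systems [14] or meets a given quadratic cost for them [15].

Hu and Liu [8] brought this viewpoint to constrained predictive control. They pose a min-max problem over the systems consistent with noise-free data and regard it as intractable. Following [9], they minimize an upper bound over linear gains by means of linear matrix inequalities (LMIs). Later schemes cover noisy data [19], integral quadratic constraints [20] and nonlinear systems [16]. They also minimize upper bounds, and [19, Remark 5] asks how the resulting conservatism can be reduced.

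For input-output data, Camlibel and Rapisarda [4] characterize when the system can be identified. Stevens and Coulson [11] show that outputs may be predictable even when identification is impossible. Their condition is sufficient, and they leave the classification of the predictable inputs open.

This paper solves the infinite-horizon min-max problem of [8] in its noise-free setting, allowing nonlinear, time-varying and adaptive controllers. There are three main results.

1. **Exact cost.** We give semidefinite programs (SDPs) whose values never exceed the bound of [8] and converge to the min-max cost. One of them is feasible whenever any causal controller robustly meets the constraints and drives the state to zero at bounded cost. For a detectable plant, a finite horizon then gives the exact cost (Theorems 1, 3 and 4).
2. **A minimax identity.** For a detectable plant with measured state and no constraints, the min-max cost is the supremum of the model-based optimal costs of the consistent systems (Theorem 2).
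3. **Exact reduction for input-output data.** For any future inputs, the consistent systems of order $n$ either all give the same outputs or give an unbounded set of outputs. A linear test decides which case holds (Theorem 5). This solves the input-output min-max problem and proves that the condition of [11] is also necessary. Feedthrough and several outputs are allowed.

The parametrization of gains by data comes from [7,14,15], and the finite termination argument follows constrained linear quadratic control [5,10]. The converse statements in items 2 and 3 are the main new ingredients.

Section 2 introduces the system and two lemmas. Section 3 states the min-max problem and rewrites it in terms of the data. Sections 4 and 5 treat the unconstrained and constrained cases, and Section 6 treats input-output data. Section 7 works out two examples, and Section 8 concludes.

**Notation:** $[M;N]$ stacks $M$ above $N$. The image and kernel of $M$ are $\operatorname{im}M$ and $\ker M$. Inequalities between symmetric matrices refer to definiteness, and $\|\cdot\|$ is the Euclidean or induced norm. A matrix is Schur if its spectral radius is less than one. An infimum over the empty set is $\infty$.

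## 2 Problem Formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$ and $n,m,p\ge1$.

**Assumption 1.** Only the dimensions of (1) are known, and all measurements are exact.

For weights $Q>0$ and $R>0$, the cost is
$$J=\sum_{k=0}^\infty \big(y(k)^\top Qy(k)+u(k)^\top Ru(k)\big),\tag{2}$$
and the constraints are
$$\|u(k)\|\le u_{\max},\qquad \|y(k)\|\le y_{\max}.\tag{3}$$
Here $u_{\max},y_{\max}\in(0,\infty]$, and an inequality with an infinite bound is dropped.

Some statements assume that the true pair $(C,A)$ is detectable. We use this only through the standard fact that $J<\infty$ then implies $x(k)\to0$.

An input-state-output experiment gives matrices $U,Y,X,X_+$ with columns $u(k),y(k),x(k),x(k+1)$ for $k=0,\dots,T-1$. The consistent systems form the set
$$\Sigma=\{S=(A,B,C,D):\ X_+=AX+BU,\ Y=CX+DU\}.\tag{4}$$
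We write $Z=[Q^{1/2}Y;R^{1/2}U]$.

Two lemmas will be needed. The first serves only for comparisons with [8].

**Lemma 1** ([14]). *If $A+BF$ is Schur for all $(A,B)$ with $X_+=AX+BU$, then $[I;F]=[X;U]K$ for some $K$. In particular, $X$ has full row rank.*

**Lemma 2.** *Let $W\ge0$, $\Gamma=XWX^\top>0$ and $K=WX^\top\Gamma^{-1}$. Then $XK=I$ and $K\Gamma K^\top\le W$. If $\Lambda>0$ and $MWM^\top\le\Lambda$, then $(MK)^\top\Lambda^{-1}MK\le\Gamma^{-1}$. This implication also holds with both inequalities strict.*

**Proof.** The identity $XK=I$ is immediate. The matrix $W^{1/2}X^\top\Gamma^{-1}XW^{1/2}$ is an orthogonal projector, so $K\Gamma K^\top\le W$. Hence $\|\Lambda^{-1/2}MK\Gamma^{1/2}\|\le1$, with strict inequality in the strict case. ∎

## 3 Min-Max Data-Driven Predictive Control Problem

A *policy* $\pi$ is any sequence of maps that select $u(k)$ from $x(0),\dots,x(k)$ and $y(0),\dots,y(k-1)$. It may depend on the data. Apply $\pi$ to $S\in\Sigma$ from $x(0)=x$. Let $J(\pi,S,x)$ be the cost (2) if (3) holds and $x(k)\to0$, and $\infty$ otherwise. The min-max cost is
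$$V(x)=\inf_\pi\ \sup_{S\in\Sigma}J(\pi,S,x).\tag{5}$$
We write $V^\circ$ for $V$ when $u_{\max}=y_{\max}=\infty$.

The LMIs of [8, Theorems 1 and 3] express, after a rescaling, the existence of $\eta>0$, $\Gamma>0$ and $F$ such that, for every $S\in\Sigma$,
$$\begin{gathered}xx^\top\le\Gamma,\qquad M_S\Gamma M_S^\top<\operatorname{diag}(\Gamma,\eta I),\\ F\Gamma F^\top\le u_{\max}^2I,\qquad (C+DF)\Gamma(C+DF)^\top<y_{\max}^2I,\end{gathered}\tag{6}$$
where $M_S=[A+BF;\,Q^{1/2}(C+DF);\,R^{1/2}F]$. Let $\eta_{\rm HL}(x)$ be the infimum of such $\eta$. The guarantee in [8] gives $V\le\eta_{\rm HL}$.

To compute $V$, define a *data path* from $x$ as a sequence $g_0,g_1,\ldots\in\mathbb R^T$ with
$$x_0=x,\qquad Xg_i=x_i,\qquad x_{i+1}=X_+g_i.\tag{7}$$
Its inputs are $Ug_i$, its outputs are $Yg_i$, and its cost is $\sum_i\|Zg_i\|^2$. An infinite path is *convergent* if its cost is finite and $x_i\to0$. It is *admissible* if it also satisfies (3).

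**Lemma 3.** *Under Assumption 1, for all $x$,*
$$V(x)=\inf\Big\{\sum_i\|Zg_i\|^2:\ (g_i)\text{ is an admissible data path from }x\Big\}.\tag{8}$$

**Proof.** By (4), a data path is a trajectory of every $S\in\Sigma$. Applying its inputs shows that $V(x)$ is at most the right-hand side.

Conversely, let $\pi$ have finite worst-case cost, and run it on the true plant. Suppose that $k$ is the first time at which $[x(k);u(k)]\notin\operatorname{im}[X;U]$. Choose $v$ with
$$v^\top[X;U]=0,\qquad v^\top[x(k);u(k)]=1.$$
Adding $te_1v^\top$ to $[C\ D]$, where $e_1$ is the first unit vector, gives a member of $\Sigma$ for every real $t$. Its closed loop is unchanged up to and including $u(k)$, but $y(k)$ is shifted by $te_1$. The cost is therefore unbounded in $t$, a contradiction.

Thus $[x(k);u(k)]=[X;U]g_k$ for all $k$. By (4), $(g_k)$ is an admissible data path, and its cost is at most the worst-case cost of $\pi$. ∎

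Let $\mathcal X$ be the subspace of initial states of convergent paths. By Lemma 3, $V^\circ$ is finite exactly on $\mathcal X$.

Standard geometric control [13] computes $\mathcal X$. The decreasing sequence
$$\mathcal X_0=\mathbb R^n,\qquad \mathcal X_{j+1}=\{Xg:X_+g\in\mathcal X_j\}$$
is constant from $j=n$ on, and every infinite path stays in $\mathcal X_n$. For $x\in\mathcal X_n$, the solutions of $Xg=x$, $X_+g\in\mathcal X_n$ have the form $g=K_0x+N_0v$ with $v$ free. Thus $\mathcal X$ is the stabilizable subspace of the pair $(X_+K_0,X_+N_0)$ on $\mathcal X_n$.

Let $r=\dim\mathcal X$. If $r=0$, only $x=0$ has finite cost and $u\equiv0$ is optimal there, so we design controllers for $r\ge1$. Let the columns of $E$ be an orthonormal basis of $\mathcal X$, and let those of $G$ be a basis of $\{g:X_+g\in\mathcal X\}$. Since $X_+g\in\mathcal X$ implies $Xg\in\mathcal X$, the *reduced data*
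$$E^\top XG,\quad E^\top X_+G,\quad UG,\quad YG$$
have the same convergent paths, written in the coordinates $E^\top x$.

When using reduced data we keep the symbols $X,X_+,U,Y,Z,x$. By stabilizability, there is then a matrix $K_s$ with $XK_s=I_r$ and $X_+K_s$ Schur.

## 4 Unconstrained Min-Max Control Using Input-State-Output Data

For the reduced data, consider the following LMIs in $W$ and $\eta$, with $\Gamma=XWX^\top$:
$$W\ge0,\qquad\begin{bmatrix}1&x^\top\\x&\Gamma\end{bmatrix}\ge0,\qquad \begin{bmatrix}X_+\\Z\end{bmatrix}W\begin{bmatrix}X_+\\Z\end{bmatrix}^\top<\begin{bmatrix}\Gamma&0\\0&\eta I\end{bmatrix}.\tag{9}$$

**Theorem 1.** *Under Assumption 1, $V^\circ(x)=\infty$ for $x\notin\mathcal X$. For $x\in\mathcal X$, $V^\circ(x)$ is the infimum of $\eta$ subject to (9). Each solution gives a gain $F=UWX^\top\Gamma^{-1}$ that drives $x$ to zero with cost at most $\eta$ for all systems in $\Sigma$.*

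**Proof.** The first claim follows from Lemma 3. If (9) holds, Lemma 2 shows that $P=\eta\Gamma^{-1}$ and $A_K=X_+K$ satisfy
$$A_K^\top PA_K+K^\top Z^\top ZK<P.$$
Hence $g_i=Kx_i$ is a convergent path with cost at most $x^\top Px\le\eta$.

Conversely, take a convergent path from $x$ with cost $J$. Let $\Gamma_s$ solve $\Gamma_s=X_+K_s\Gamma_sK_s^\top X_+^\top+I$. For $\delta>0$, choose $N$ with $\|x_N\|^2<\delta$ and set
$$W_1=\sum_{i<N}g_ig_i^\top+\delta K_s\Gamma_sK_s^\top,\qquad\Gamma_1=XW_1X^\top.$$
Telescoping gives
$$\Gamma_1-X_+W_1X_+^\top=xx^\top-x_Nx_N^\top+\delta I>xx^\top.$$
Let $K$ be given by Lemma 2 for $W_1$. Then $A_K\Gamma_1A_K^\top+xx^\top<\Gamma_1$. So $A_K$ is Schur and $\sum_iA_K^ixx^\top(A_K^i)^\top\le\Gamma_1$. The path from $x$ generated by $K$ therefore has cost
$$J_K\le\operatorname{tr}(ZW_1Z^\top)\le J+\delta\operatorname{tr}(ZK_s\Gamma_sK_s^\top Z^\top).$$

For $\delta'>0$, let $P=A_K^\top PA_K+K^\top Z^\top ZK+\delta'I$. By a Schur complement, any $\eta>x^\top Px$ and $W=\eta KP^{-1}K^\top$ satisfy (9). Since $x^\top Px\to J_K$ as $\delta'\to0$, and $\delta$ is arbitrary, the infimum of $\eta$ is at most $J$. Lemma 3 completes the proof. ∎

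**Remark 1.** By Lemma 1, (6) is infeasible at every state unless $\mathcal X=\mathbb R^n$. If $\mathcal X=\mathbb R^n$, a solution of (9) satisfies the unconstrained part of (6), because $M_S=[X_+;Z]K$ for all $S\in\Sigma$. The unconstrained bound of [8] is thus exact whenever it is finite.

Lemma 3 punishes any exploration, however small, with a system of very large gain. One might expect that a prior bound on the system would make cautious learning profitable. The next theorem shows that this benefit vanishes as the bound grows, even if the model is revealed for free. Let $J_S^*(x)$ be the infimum of (2) over all unconstrained inputs that drive the *known* system $S$ from $x$ to zero asymptotically.

**Theorem 2.** *Suppose that Assumption 1 holds and the true plant is detectable. Then, for all $x\in\mathbb R^n$,*
$$V^\circ(x)=\sup_{S\in\Sigma}J_S^*(x),\tag{10}$$
*where both sides may be infinite.*

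**Proof.** Clearly $J_S^*\le V^\circ$ for all $S\in\Sigma$. For the converse we use the unreduced data and the set
$$\mathcal P=\{P\ge0:\ X^\top PX\le X_+^\top PX_++Z^\top Z\}.$$

*Step 1: $V^\circ(x)\le\sup_{P\in\mathcal P}x^\top Px$.* For $t>0$, define $P_0=0$ and
$$z^\top P_{j+1}z=\min_g\big\{t\|Xg-z\|^2+\|Zg\|^2+g^\top X_+^\top P_jX_+g\big\}.$$
Induction gives $0\le P_j\le P_{j+1}$. Taking $z=Xg$ then shows that $P_j\in\mathcal P$. Moreover, $x^\top P_Lx$ is the minimum of
$$\sum_{i<L}\big(\|Zg_i\|^2+t\|Xg_i-x_i\|^2\big),\qquad x_0=x,\quad x_{i+1}=X_+g_i.$$

Suppose that the supremum is $c<\infty$. As $t\to\infty$, the minimizers have bounded $Zg_i$, and their residuals $Xg_i-x_i$ tend to zero. The attainable tuples $(Zg_i,\,Xg_i-x_i)_{i<L}$ form an affine subspace, which is closed. Hence for every $L$ there is an $L$-step data path from $x$ with cost at most $c$.

These paths are trajectories of the true plant with uniformly bounded inputs. A diagonal subsequence converges termwise to a trajectory that has cost at most $c$ and satisfies $[x(k);u(k)]\in\operatorname{im}[X;U]$ for all $k$. This is a data path, and it converges by detectability. Thus $V^\circ(x)\le c$.

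It remains to find, for each $P'\in\mathcal P$ and $\theta\in(0,1)$, a system $S\in\Sigma$ with $J_S^*(x)\ge\theta x^\top P'x$.

*Step 2: enlarging $P'$.* Choose $P''\in\mathcal P$ of largest rank among those with $P''\ge P'$. Put
$$\Delta=X_+^\top P''X_++Z^\top Z-X^\top P''X\ge0.$$
We claim that $\ker P''\subseteq X\ker\Delta$. Otherwise, some $h$ is orthogonal to $X\ker\Delta$ but not to $\ker P''$. Then $X^\top h\in\operatorname{im}\Delta$, so $\delta X^\top hh^\top X\le\Delta$ for small $\delta>0$. The matrix $P''+\delta hh^\top$ lies in $\mathcal P$ and has larger rank, a contradiction.

If $Xg\in\ker P''$ and $\Delta g=0$, then $g^\top X_+^\top P''X_+g+\|Zg\|^2=0$. Therefore
$$\text{each }z\in\ker P''\text{ equals }Xg\text{ for some }g\text{ with }Zg=0,\ P''X_+g=0.\tag{11}$$

*Step 3: extending the data to a system.* Set $P=\theta P''$ and $s=\operatorname{rank}P$. On vectors $e=(z,u,z_+,y)\in\mathbb R^{n+m+n+p}$, define the projection $\Pi e=(z,u)$ and the symmetric form
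$$\phi(e,e')=z_+^\top Pz_+'+y^\top Qy'+u^\top Ru'-z^\top Pz'.$$
Let $\mathcal D_0=\operatorname{im}[X;U;X_+;Y]$. Call a subspace $\mathcal D\supseteq\mathcal D_0$ *good* if

- $\Pi$ is injective on $\mathcal D$;
- $\phi(e,e)\ge0$ on $\mathcal D$, with equality only if $u=0$ and $y=0$.

The subspace $\mathcal D_0$ is good. Injectivity follows from (4), and the value of the form at the vector with coefficient $g$ is $\theta g^\top\Delta g+(1-\theta)\|Zg\|^2$.

Let $\mathcal D$ be good with $\dim\mathcal D<n+m$, and let $\mathcal D^\perp$ be the set of vectors $\phi$-orthogonal to it. We find two vectors in $\mathcal D^\perp$ and use them to enlarge $\mathcal D$.

By (11), $\mathcal D$ contains $n-s$ independent vectors that are $\phi$-orthogonal to everything. So $\mathcal D^\perp$ has codimension at most $\dim\mathcal D-(n-s)<s+m$. The form $\phi$ is positive definite on the subspace $\{z=0,\ z_+\in\operatorname{im}P\}$, which has dimension $s+m+p$. Hence some $e^+\in\mathcal D^\perp$ has $\phi(e^+,e^+)>0$.

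Next, pick $(\tilde z,\tilde u)\notin\Pi\mathcal D$. Let $\mathcal N$ be the null space of the semidefinite form $\phi|_{\mathcal D}$. Its elements have the form $(z,0,z_+,0)$ with $z^\top Pz=z_+^\top Pz_+$. On $\mathcal N$, therefore, $Pz_+=0$ implies $Pz=0$. So there is $\tilde z_+$ such that $\tilde z^\top Pz=\tilde z_+^\top Pz_+$ on $\mathcal N$.

This makes $\tilde e=(\tilde z,\tilde u,\tilde z_+,0)$ $\phi$-orthogonal to $\mathcal N$. Consequently, some $d\in\mathcal D$ satisfies $\phi(\tilde e,\cdot)=\phi(d,\cdot)$ on $\mathcal D$. The vector $e'=\tilde e-d$ lies in $\mathcal D^\perp$, and $\Pi e'\notin\Pi\mathcal D$.

For all small $\tau$ with at most one exception, $e=e^++\tau e'$ satisfies $\phi(e,e)>0$ and $\Pi e\notin\Pi\mathcal D$. Since $e\in\mathcal D^\perp$, the subspace $\mathcal D+\mathbb Re$ is good.

Repeating this construction gives a good subspace of dimension $n+m$. It is the graph of a linear map $(z,u)\mapsto(z_+,y)$ and contains $\mathcal D_0$, so it defines a system $S\in\Sigma$. Every transition of $S$ satisfies
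$$z^\top Pz\le z_+^\top Pz_++y^\top Qy+u^\top Ru.$$
Summing along any trajectory from $x$ that converges to zero gives $J_S^*(x)\ge x^\top Px\ge\theta x^\top P'x$. ∎

**Remark 2.** Restrict $\Sigma$ to systems whose matrices have norm at most $M$. The resulting unconstrained min-max cost lies between the supremum of $J_S^*(x)$ over that subset and $V^\circ(x)$. Under the assumptions of Theorem 2, it therefore tends to $V^\circ(x)$ as $M\to\infty$.

**Remark 3.** Extending a semidefinite subspace in an indefinite metric is a classical device in interpolation theory [2]. Step 3 adapts it to a degenerate form, with the extension required to remain a graph over $(z,u)$.

## 5 Constrained Min-Max Control Using Input-State-Output Data

Under (3), a linear gain is no longer optimal in general. For the reduced data and a horizon $L\ge0$, consider the SDP
$$\begin{aligned}\inf_{g_i,\,x_i,\,W,\,\eta}\quad&\sum_{i<L}\|Zg_i\|^2+\eta\\ \text{s.t.}\quad&(7),\quad\|Ug_i\|\le u_{\max},\quad\|Yg_i\|\le y_{\max}\qquad(0\le i<L),\\&(9)\text{ with }x_L\text{ in place of }x,\\&UWU^\top\le u_{\max}^2I,\qquad YWY^\top\le y_{\max}^2I.\end{aligned}\tag{12}$$
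Denote its value by $V_L(x)$, and set $V_L=\infty$ outside $\mathcal X$.

**Theorem 3.** *Under Assumption 1, the following hold for every $x$.*

1. *$V(x)\le V_{L+1}(x)\le V_L(x)\le\eta_{\rm HL}(x)$ for all $L\ge0$.*
2. *$V_L(x)\to V(x)$. In particular, (12) is feasible for some $L$ if and only if $V(x)<\infty$.*
3. *If the true plant is detectable, there is a constant $\kappa$ such that $V_L(x)=V(x)$ whenever $V(x)<\infty$ and $L\ge\kappa V(x)$. It depends only on the data, the weights and the bounds in (3).*

**Proof.** For statement 1, take a feasible point of (12). Since the last inequality in (9) is strict, some $\mu\in(0,1)$ satisfies
$$[X_+;Z]\,W\,[X_+;Z]^\top<\mu\operatorname{diag}(\Gamma,\eta I).\tag{13}$$
With $K$ from Lemma 2, set $g_L=Kx_L$ and $x_{L+1}=X_+g_L$. Because $x_L^\top\Gamma^{-1}x_L\le1$, that lemma gives $\|Ug_L\|\le u_{\max}$, $\|Yg_L\|\le y_{\max}$ and
$$x_{L+1}^\top\Gamma^{-1}x_{L+1}<\theta:=\mu-\|Zg_L\|^2/\eta.$$
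Thus $0<\theta\le\mu$, and
$$(g_0,\dots,g_L,\ \theta W,\ \theta\eta)\tag{14}$$
is feasible for horizon $L+1$ and still satisfies (13). Its objective is smaller by $(1-\mu)\eta$. Hence $V_{L+1}\le V_L$.

Repeating the extension shrinks $\Gamma$ geometrically. It therefore produces an admissible path whose cost is at most the original objective, so $V\le V_L$. Finally, if (6) holds, Lemma 1 gives $[I;F]=[X;U]K$ and $\mathcal X=\mathbb R^n$. Then $W=K\Gamma K^\top$ is feasible for $L=0$, so $V_0\le\eta_{\rm HL}$.

For statement 2, put
$$\eta_*=\min\{\lambda_{\min}(R)u_{\max}^2,\ \lambda_{\min}(Q)y_{\max}^2\}.$$
If $\eta_*=\infty$, statements 2 and 3 follow from Theorem 1, so let $\eta_*<\infty$. For $\eta\le\eta_*$, the inequality $ZWZ^\top<\eta I$ contained in (9) implies the last line of (12). By Theorem 1, $V_0(z)=V^\circ(z)$ whenever $V^\circ(z)<\eta_*$.

On an admissible path from $x$ with cost $J$, the number $V^\circ(x_j)$ is at most the cost from step $j$ on. Consequently,
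$$V^\circ(x_j)<\eta_*\quad\Longrightarrow\quad V_j(x)\le\sum_{i<j}\|Zg_i\|^2+V^\circ(x_j)\le J.\tag{15}$$
The premise holds for large $j$, since the remaining cost tends to zero. Statement 2 now follows from statement 1 and Lemma 3.

For statement 3, let $\mathcal N_j$ be the subspace of initial states of $j$-step paths with zero cost. It obeys $\mathcal N_{j+1}=\{Xg:Zg=0,\ X_+g\in\mathcal N_j\}$, so the sequence decreases and is constant from $j=r$ on. Each point of $\mathcal N_r$ therefore starts an infinite path with zero cost. That path converges by detectability, so $V^\circ=0$ on $\mathcal N_r$.

On the finite-dimensional space of $r$-step paths, both $V^\circ(x_0)^{1/2}$ and $(\sum_{i<r}\|Zg_i\|^2)^{1/2}$ are seminorms. The first vanishes wherever the second does. Hence, for some $c>0$,
$$V^\circ(x_0)\le c\sum_{i<r}\|Zg_i\|^2.$$

Let $N=\lfloor cV(x)/\eta_*\rfloor$. Every admissible path whose cost $J$ is close enough to $V(x)$ satisfies $J<(N+1)\eta_*/c$. One of its first $N+1$ blocks of $r$ steps thus costs less than $\eta_*/c$, so (15) applies at some $j\le rN$. Letting $J\to V(x)$ proves the statement with $\kappa=rc/\eta_*$. ∎

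The infimum in (12) need not be attained, so the receding horizon scheme works with feasible points. To obtain convergence without detectability, it also imposes at time $k$ the convex constraints
$$(13),\qquad\|x_i\|^2\le\beta\mu^{k+i}\quad(0\le i<L),\qquad\Gamma\le\beta\mu^{k+L}I.\tag{16}$$

**Algorithm 1** (min-max data-driven predictive control).

1. Reduce the data. Choose $L\ge1$ and a feasible point of (12) at $x(0)$, with objective $v_0$.
2. Fix $\mu\in(0,1)$ and $\beta>0$ so that this point satisfies (16) for $k=0$. Set $k=0$.
3. Apply $u(k)=Ug_0$, store $q_k=\|Zg_0\|^2$, and increase $k$ by one.
4. Choose a point satisfying (16) and the constraints of (12) at $x(k)$, with objective $v_k\le v_{k-1}-q_{k-1}$. Return to step 3.

**Theorem 4.** *Suppose that Assumption 1 holds and $V(x(0))<\infty$. For every $\varepsilon>0$, Algorithm 1 can be started with $v_0\le V(x(0))+\varepsilon$. For every system in $\Sigma$, step 4 is then always feasible, (3) holds, and*
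$$\|x(k)\|^2\le\beta\mu^k,\qquad J\le v_0.$$

**Proof.** Theorem 3 provides the initial point. Step 2 succeeds with $\mu$ close to one and $\beta$ large.

For every $S\in\Sigma$, the input $Ug_0$ produces the output $Yg_0$ and the next state $x_1$. Extend the current point by (14) and delete its first step. The result is feasible for (12) at $x(k+1)$, with objective at most $v_k-q_k$. It satisfies (16) at time $k+1$, because $\|x_L\|^2\le\|\Gamma\|\le\beta\mu^{k+L}$ and $\theta\le\mu$.

This proves recursive feasibility, and with it (3) and the state bound. Summing $q_k\le v_k-v_{k+1}$ gives $J\le v_0$. ∎

## 6 Min-Max Control Using Input-Output Data

Now the state is never measured. The data are finitely many *records*, each a finite input-output trajectory of (1) indexed from time zero. One of them is the current record. It has length $k_0$, and control starts at time $k_0$.

Let $O_d=[C;CA;\dots;CA^{d-1}]$ and $o_d=\operatorname{rank}O_d$, with $o_0=0$. The *lag* of a system is the least $d$ with $o_{d+1}=o_d$. We allow a known bound $\bar\ell\in\{1,\dots,n\}$ on the lag. The choice $\bar\ell=n$ adds nothing to Assumption 1.

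An *explanation* is a system with $n$ states and lag at most $\bar\ell$, together with initial states that reproduce all records. It need not be minimal. A policy now selects $u(k)$ from past inputs and outputs. Define
$$\hat V=\inf_\pi\ \sup_{\text{explanations}}J,$$
where $J$ is summed from $k_0$ and is infinite if (3) fails at some $k\ge k_0$. A finite cost forces $u,y\to0$, and also $x\to0$ for a detectable plant.

**Remark 4.** The prior knowledge $D=0$ used in [8] fits this setting. For each unit vector $e_j\in\mathbb R^m$, add a record of $n$ zero samples followed by $(u,y)=(e_j,0)$. The zero samples force the state into the unobservable subspace, so a system reproduces these records exactly when $D=0$.

Let $\xi_d(k)$ stack the inputs and outputs at times $k-d,\dots,k-1$. A *law of length $d$* with *leading vector* $c\in\mathbb R^p$ is an equation
$$c^\top y(k)=a^\top\xi_d(k)+b^\top u(k).\tag{17}$$
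A sequence *obeys* the law if (17) holds at all its times $k\ge d$. Padding $a$ with zeros turns a law into a longer one. The next lemma is the classical observer form, in the version needed for finite records (cf. [17,4]).

**Lemma 4.** *Call $p$ laws complete if their leading vectors are independent and their lengths satisfy $d_j\le\bar\ell$ and $\sum_jd_j\le n$.*

1. *Every system with $n$ states and lag at most $\bar\ell$ has complete laws that all its trajectories obey.*
2. *Given complete laws, there is such a system that generates every finite sequence obeying them.*

**Proof.** For statement 1, let $\mathcal K_d$ be the set of $c$ for which $c^\top CA^d$ lies in the row space of $O_d$. These subspaces increase with $d$, have codimension $o_{d+1}-o_d$, and equal $\mathbb R^p$ from the lag on. Since $O_dx(k-d)$ is a linear function of $\xi_d(k)$, each $c\in\mathcal K_d$ leads a law of length $d$. A basis adapted to the chain $(\mathcal K_d)$ gives laws whose largest length is the lag and whose total length is $\sum_d(o_{d+1}-o_d)\le n$.

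For statement 2, put $w=[u;y]$ and write law $j$ as
$$c_j^\top y(k)=b_j^\top u(k)+\sum_{i=1}^{d_j}a_{ji}^\top w(k-i).$$
Introduce states $s_{j1},\dots,s_{jd_j}$, set $s_{j,d_j+1}=0$, and define
$$c_j^\top y(k)=s_{j1}(k)+b_j^\top u(k),\qquad s_{ji}(k+1)=s_{j,i+1}(k)+a_{ji}^\top w(k).$$
The $c_j$ are independent, so these equations determine $y(k)$ and form a system of type (1).

For $k\ge d_j$, the $j$th output equation is law $j$. For $k<d_j$, it contains the free term $s_{j,k+1}(0)$, which can be chosen to match the given sequence. The first $\max_jd_j$ samples determine the initial state, so the lag is at most $\bar\ell$. Adding decoupled unobserved states brings the dimension to $n$ without changing the lag. ∎

Let $\mathcal C_d$ be the space of leading vectors of the laws of length $d$ that all records obey. It is obtained from the left kernel of a data matrix and increases with $d$. Define
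$$\ell_j=\min\{d:\dim\mathcal C_d\ge j\},\qquad\ell=\min\Big\{\bar\ell,\ n-\sum_{j<p}\ell_j\Big\}.\tag{18}$$
For a single record, $\ell$ is the sharpened lag bound of [4].

If $d_1\le\dots\le d_p$ are the lengths that Lemma 4 gives for an explanation, then $\ell_j\le d_j$ for all $j$. Therefore
$$\ell_p\le d_p\le\ell.\tag{19}$$
The true plant is an explanation, so the $\ell_j$ are finite. Also $\ell\ge1$: if $\ell=0$, then (19) makes every $\ell_j$ zero, which contradicts (18).

Let $\hat X,\hat X_+,\hat U,\hat Y$ have the columns $\xi_\ell(k),\xi_\ell(k+1),u(k),y(k)$, taken over all times $k\ge\ell$ in all records. If there are no such times, use one zero column. In this section, data paths refer to these matrices.

**Theorem 5.** *Suppose that Assumption 1 holds and the lag of the plant is at most $\bar\ell$. Fix future inputs $u(k_0),\dots,u(k_1)$.*

1. *If $k_0\ge\ell$ and these are the inputs $\hat Ug_i$ of a finite data path from $\xi_\ell(k_0)$, then every explanation responds with the outputs $\hat Yg_i$.*
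2. *Otherwise, there is a time $k\in[k_0,k_1]$ before which all explanations give the same outputs, while the set of their outputs at time $k$ contains a line.*

*Consequently, $\hat V=\infty$ if $k_0<\ell$. If $k_0\ge\ell$, then $\hat V$ equals the right-hand side of (8) for the data $\hat X,\hat X_+,\hat U,\hat Y$ and the state $\xi_\ell(k_0)$.*

**Proof.** By Lemma 4 and (19), each explanation satisfies $y(k)=\Theta[\xi_\ell(k);u(k)]$ for all $k\ge\ell$, with a matrix $\Theta$ of its own. In particular, $\hat Y=\Theta[\hat X;\hat U]$. Hence
$$[\xi_\ell(k);u(k)]=[\hat X;\hat U]g\quad\Longrightarrow\quad y(k)=\hat Yg.$$
In that case also $\xi_\ell(k+1)=\hat X_+g$, since $\xi_\ell(k+1)$ is a fixed linear function of $\xi_\ell(k)$, $u(k)$ and $y(k)$. Induction proves statement 1.

For statement 2, choose laws obeyed by the records, with independent leading vectors $c_1,\dots,c_p$ and lengths $\ell_1,\dots,\ell_p$. Pad the last one to length $\ell$. By (18) and (19), these laws are complete.

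Suppose first that $k_0<\ell$. The last law then says nothing at time $k_0$. So $y(k_0)$ is subject to at most $p-1$ affine equations with independent left-hand sides, and their solution set contains a line. By Lemma 4, each solution is produced by an explanation.

Now let $k_0\ge\ell$, and let $k\ge k_0$ be the first time with $[\xi_\ell(k);u(k)]\notin\operatorname{im}[\hat X;\hat U]$. By statement 1, all explanations agree before time $k$. Append their common samples to the current record. Each new window $[\xi_\ell;u;y]$ lies in $\operatorname{im}[\hat X;\hat U;\hat Y]$, so the extended record still obeys the chosen laws.

Choose $v$ with $v^\top[\hat X;\hat U]=0$ and $v^\top[\xi_\ell(k);u(k)]=1$. For $t\in\mathbb R$, add the term $t\,v^\top[\xi_\ell(\cdot);u(\cdot)]$ to the right-hand side of the last law. The laws remain complete. All records, including the extended one, still obey them. At time $k$, these laws prescribe
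$$y(k)=y^0+te,$$
where $y^0$ does not depend on $t$, $c_p^\top e=1$, and $c_j^\top e=0$ for $j<p$. By Lemma 4, an explanation produces this output for every $t$. This proves statement 2.

Finally, run a policy on the true plant. If statement 2 applies to an initial segment of its inputs, causality makes the closed loop the same for all explanations up to and including $u(k)$. The worst-case cost is then infinite. A policy with finite worst-case cost therefore follows a data path. Conversely, statement 1 shows that every data path is realized by all explanations. Paths of finite cost converge, because their states consist of the last $\ell$ inputs and outputs. This gives the formula for $\hat V$. ∎

**Corollary 1.** *Under the assumptions of Theorem 5, let $k_0\ge\ell$. Theorems 1, 3 and 4 then hold for $\hat V$, with the data $\hat X,\hat X_+,\hat U,\hat Y$, the state $\xi_\ell(k)$, time counted from $k_0$, and the explanations in place of $\Sigma$. Statement 3 of Theorem 3 holds without detectability, and the comparison with $\eta_{\rm HL}$ is omitted.*

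**Proof.** Apart from that comparison, the proofs use $\Sigma$ only through (8) and the fact that all systems follow the data paths. Theorem 5 supplies both. Detectability was used only to show that paths of zero cost converge, which is automatic here. ∎

**Remark 5.** The input-output scheme of [8] uses the state $\xi_n$. By Lemma 1, its LMIs require the corresponding data matrix to have rank $n(m+p)$. That rank is at most $nm+n$, because $\xi_n$ is a linear function of $n$ inputs and one state. For $p\ge2$, those LMIs are therefore infeasible in exact arithmetic. This rank obstruction is known, and [1] removes it for sufficiently exciting data. Corollary 1 needs no excitation.

**Remark 6.** Statement 1 of Theorem 5 is the sufficient condition of [11, Theorem 1], where the window length is the largest lag of an explanation. That lag equals $\ell$. It is at most $\ell$ by (19), and Lemma 4 realizes the padded laws by a system in which $y(\ell-1)$ is not determined by the inputs and earlier outputs. Statement 2 thus shows that the condition of [11] is also necessary.

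## 7 Case Study

Two examples that can be checked by hand show the size of the improvement.

**Constrained control with state data.** Let $x(k+1)=2x(k)+u(k)$ and $y=x$, with $Q=R=u_{\max}=y_{\max}=1$ and $[X;U]$ invertible. Start from $x=1-2^{-N}$, where $N\ge1$. The input $u=-1$ reaches the origin in $N$ steps, so $V(x)\le2N$.

A solution of (6) has $|Fx|\le1$. Its closed-loop pole $a=2+F$ thus lies in $[2-1/x,1)$, and
$$\eta\ge\frac{x^2}{1-a^2}\ge\frac{x^3}{2(1-x)}\ge2^{N-4}.$$
The bound of [8] can therefore be exponentially larger than the value given by Theorem 3.

**Input-output data without PE.** Let $n=m=p=2$, $Q=2I$ and $R=5I$, with no constraints. The plant is
$$x(k+1)=\begin{bmatrix}0&1\\2&0\end{bmatrix}x(k)+\begin{bmatrix}0\\1\end{bmatrix}u_1(k)+b\,u_2(k),\qquad y(k)=x(k),$$
where $b$ is arbitrary. Its eigenvalues are $\pm\sqrt2$. The offline record has $u_2\equiv0$ and the following five samples.

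| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $u_1$ | 1 | 0 | 0 | 0 | 1 |
| $y^\top$ | (0,0) | (0,1) | (1,0) | (0,2) | (2,0) |

The current record consists of two samples with zero input, from an arbitrary state. The input is not PE of any order, and the plant cannot be identified.

The first three samples give $\mathcal C_0=\{0\}$, so $\ell=1$. The four offline vectors $[u_1(k-1);y(k-1);u_1(k)]$ are independent. The data paths are therefore exactly the plant trajectories with $u_2\equiv0$. By Theorem 5, $\hat V$ is the optimal cost of that single-input system. Its Riccati equation gives
$$\hat V=18x_1^2+20x_2^2,$$
where $(x_1,x_2)$ is the state at time $k_0$.

In contrast, consider all difference equations with $n=2$ lags that fit the data. Their coefficient of $u(k-1)$ is unrestricted, even if $D=0$ is known. A design that is robust against this larger family must use $u\equiv0$, and so has infinite cost from every nonzero state. Using the known order through (18) makes the cost finite.

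## 8 Conclusion

For noise-free data, the infinite-horizon min-max cost has been characterized exactly, with or without constraints and state measurements. A recursively feasible predictive controller approaches it whenever it is finite, with a horizon that depends on the data and the initial condition. For a detectable plant with measured state and no constraints, knowing the model would not lower the worst-case cost. This last identity is not claimed under constraints or for input-output data, and noisy data are not treated.
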